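\documentclass{article}
\usepackage{indentfirst,enumerate,amssymb,amsmath,amsthm,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Om}{\Omega}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{A short proof of the convergence of continuous and discrete
unbalanced optimal transport models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
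We revisit the theorem of Xiong, Li, Zhu and Zhang that minimizers of an
unbalanced optimal transport (UOT) problem in Beckmann form converge, along
subsequences, to minimizers of the optimal transport (OT) problem as the
source penalty $\alpha$ tends to infinity. By the Hahn--Banach theorem, any
admissible source can be replaced by a flux at a price of at most $D/2$ per
unit of total variation, where $D$ is bounded by the inner diameter of the
domain. Hence the two problems have the same minimizers for $\alpha>D/2$, and
the theorem reduces to the compactness of one fixed set. No
$\Gamma$-convergence, Lagrange multiplier or convexity of the domain is
needed. On a grid, the same argument gives the mesh-independent critical value
$dL/2$. The $\Gamma$-limits are also identified directly.
\end{abstract}

\section{Introduction}

Optimal transport (OT), which goes back to Monge and Kantorovich, asks for the
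cheapest way of turning one mass distribution into another. When the cost is
the distance travelled, it can be written as the minimal flow problem of
Beckmann \cite{beckmann}; see \cite[Chapter 4]{santambrogio}. Unbalanced
optimal transport (UOT) also allows mass to be created and destroyed at a
price \cite{chizat,piccoli,schmitzer}.

We begin with the two models. Let $\rho_0,\rho_1$ be probability measures on a
bounded domain $\Om\subset\R^d$ and put $\rho=\rho_0-\rho_1$. The unknowns are
a flux $\bm$, subject to the no-flux boundary condition, and a rescaled source
$\xi$. With $\|\cdot\|$ denoting total variation, the UOT problem with
parameter $\alpha>0$ is
\begin{equation}\label{uot}
 \min_{\bm,\xi}\ \bigl\{\|\bm\|+\|\xi\|:\ \dv\bm=\rho+\xi/\alpha\bigr\},
\end{equation}
and the OT problem, with $\xi$ kept as a free variable, is
\begin{equation}\label{ot}
 \min_{\bm,\xi}\ \bigl\{\|\bm\|+\|\xi\|:\ \dv\bm=\rho\bigr\}.
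\end{equation}

Xiong, Li, Zhu and Zhang \cite[Theorem 3.1]{xlzz} proved that the Helmholtz
components of minimizers of \eqref{uot} stay bounded as $\alpha\to\infty$ and
converge, along subsequences, to those of a minimizer of \eqref{ot}.
(Throughout, we refer to the arXiv version of their paper.) Their proof goes
through $\Gamma$-convergence. It uses the calculus of sequential
$\Gamma$-limits on product spaces of Buttazzo and Dal Maso \cite{buttazzo},
and controls the potentials by an elliptic estimate of Br\'ezis and Strauss
\cite{brezis}. By a separate argument with optimality conditions, they showed
that on a grid in $[0,L]^d$ the optimal source vanishes for $\alpha>dL/2$
\cite[Theorem 4.1]{xlzz}.

Our proof shows that the source vanishes at a finite $\alpha$ in the
continuous problem too. Its ingredients are known. Comparing a point with a
nearby feasible point is the usual proof that a penalty is exact, an idea due
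to Eremin, Zangwill and Clarke; see \cite{burke,ye}. Centering a test function
to gain half the diameter appears in Lellmann, Lorenz, Sch\"onlieb and
Valkonen \cite[Lemma 2.1]{lellmann}. Combined with their Fenchel--Rockafellar
duality formula \cite[Lemma 3.1]{lellmann}, it shows that on a convex domain
the optimal values agree once $\alpha$ exceeds half the diameter. For
transport plans on a finite metric space, the same threshold is in Heinemann,
Klatt and Munk \cite[Theorem 2.2(iii)]{heinemann}. Solving a divergence
equation by the Hahn--Banach theorem is also a standard device. We prove what
we need of these ideas directly.

Our contribution is to derive both theorems of \cite{xlzz} from one
inequality, \eqref{key} below. It shows that for large $\alpha$ the set of
minimizers does not depend on $\alpha$, which is stronger than convergence. So
no limit of functionals or of constraints has to be taken, the potentials are
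all equal and need no estimate, and no dual problem is introduced. The
primal-dual algorithm of \cite{xlzz} is not discussed.

Section \ref{sc:background} contains the two lemmas that carry the argument.
They are applied to the continuous problem in Section \ref{sc:continuous} and
to the discrete problem in Section \ref{sc:discrete}. Appendix \ref{apdx}
constructs the Helmholtz decomposition in which the theorem is phrased, so
that no result of \cite{xlzz} or \cite{brezis} is assumed.

\section{Background on fluxes and exact penalties}\label{sc:background}

\subsection{Notations and definitions}

The following notation covers both a domain and a grid. Fix $p\in[1,\infty)$
with conjugate exponent $q$, and a compact set $K\subset\R^d$. Let
$\M=C(K)^*$ and $\M^d=C(K;\R^d)^*$ be the spaces of scalar and vector Radon
measures, where $C(K;\R^d)$ has the norm $\|\bg\|_\infty=\max_K|\bg|_q$. The
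dual norms are the total variations $\|\xi\|=\int|\xi|$ and
$\|\bm\|=\int|\bm|_p$. Put $\M_0=\{\mu\in\M:\pair{\mu}{1}=0\}$. The difference
$\rho$ of two probability measures on $K$ lies in $\M_0$, and $\|\rho\|\le2$.

Let $V\subset C(K)$ be a linear space of test functions containing the
constants, and let $\nabla:V\to C(K;\R^d)$ be linear with $\nabla1=0$. We
write $\dv\bm=\mu$ if
\begin{equation}\label{div}
 -\pair{\bm}{\nabla\varphi}=\pair{\mu}{\varphi}
 \qquad\text{for all }\varphi\in V.
\end{equation}
Taking $\varphi=1$ shows that $\xi\in\M_0$ for every feasible pair of
\eqref{uot}. Our only assumption is that, for some finite $D\ge0$,
\begin{equation}\label{osc}
 \max_K\varphi-\min_K\varphi\le D\,\|\nabla\varphi\|_\infty
 \qquad\text{for all }\varphi\in V.
\end{equation}
We let $D$ be the smallest such constant.

\subsection{Useful results}

The first lemma turns a source into a flux.

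\begin{lemma}\label{flux}
For every $\mu\in\M_0$ there is $\bw\in\M^d$ with $\dv\bw=\mu$ and
$\|\bw\|\le\frac D2\|\mu\|$.
\end{lemma}

\begin{proof}
For $\varphi\in V$ let $c=\frac12(\max\varphi+\min\varphi)$. By \eqref{osc},
\[
 |\pair{\mu}{\varphi}|=|\pair{\mu}{\varphi-c}|
 \le\tfrac D2\,\|\mu\|\,\|\nabla\varphi\|_\infty .
\]
So $\nabla\varphi\mapsto-\pair{\mu}{\varphi}$ is a well-defined linear
functional of norm at most $\frac D2\|\mu\|$ on the subspace $\nabla V$ of
$C(K;\R^d)$. Let $\bw$ be a Hahn--Banach extension of it.
\end{proof}

Define
\[
 W=\inf\{\|\bm\|:\dv\bm=\rho\},\qquad
 \mathcal O=\{\bm\in\M^d:\dv\bm=\rho,\ \|\bm\|\le W\}.
\]
Lemma \ref{flux} gives $W\le\frac D2\|\rho\|\le D$. The minimizers of
\eqref{ot} are the pairs $(\bm,0)$ with $\bm\in\mathcal O$.

\begin{lemma}\label{exact}
If $\alpha>D/2$, then \eqref{uot} and \eqref{ot} have the same minimizers.
\end{lemma}

\begin{proof}
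Let $(\bm,\xi)$ be feasible for \eqref{uot}, and take $\bw$ from Lemma
\ref{flux} with $\mu=\xi$. Then $\dv(\bm-\bw/\alpha)=\rho$, so
$W\le\|\bm\|+\frac{D}{2\alpha}\|\xi\|$. In other words,
\begin{equation}\label{key}
 \|\bm\|+\|\xi\|\ \ge\ W+\Bigl(1-\frac{D}{2\alpha}\Bigr)\|\xi\|.
\end{equation}
The infimum of the cost over the feasible pairs with $\xi=0$ is $W$. Since
$1-\frac D{2\alpha}>0$, the value of \eqref{uot} is therefore $W$, and it is
attained exactly when $\xi=0$ and $\bm\in\mathcal O$.
\end{proof}

\begin{remark}\label{sharp}
No smaller threshold works for all data. If $\alpha<D/2$, there are
$\varphi\in V$ and $x,y\in K$ with $\|\nabla\varphi\|_\infty\le1$ and
$\varphi(x)-\varphi(y)>2\alpha$. For $\rho=\delta_x-\delta_y$, \eqref{div}
gives $W>2\alpha$, while the pair $(0,-\alpha\rho)$ is feasible for
\eqref{uot} and costs $2\alpha$.
\end{remark}

\section{Convergence from UOT to OT}\label{sc:continuous}

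\subsection{Problem descriptions}

Let $\Om\subset\R^d$ be a bounded connected open set with smooth boundary.
Take $K=\bar\Om$, $V=C^1(\bar\Om)$ and the usual gradient. Then \eqref{div} is
the weak form of the divergence equation with the no-flux condition, as in
\cite[(3.3)]{xlzz}. Measures are taken on $\bar\Om$, since in a nonconvex
domain an optimal flux may run along the boundary.

The connected set $\Om$ is a finite union of open sets, each bi-Lipschitz to a
ball or a half-ball. So any two of its points are joined in $\Om$ by a path of
uniformly bounded length. Integrating $\nabla\varphi$ along paths gives
\eqref{osc}, with $D$ at most the inner $\ell_p$-diameter of $\Om$.

Following \cite{xlzz}, put
\[
 \mathcal H=\{\bh\in\M^d:\dv\bh=0\},\qquad
 X=\M\times\mathcal H,\qquad Y=W^{1,1}(\Om).
\]
The space $X$ has the weak topology generated by $C^1(\bar\Om)$ test
functions, and $Y$ has its norm topology. For $0<\alpha\le\infty$, with
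$\xi/\infty=0$, let
\[
 E_\alpha=\Bigl\{(\xi,\bh,\Phi)\in X\times Y:\
 \int_\Om\Phi\dif x=0,\quad \dv(-\nabla\Phi)=\rho+\xi/\alpha\Bigr\}.
\]

To handle the potential $\Phi$ we use the classical solvability of the Neumann
problem with smooth data \cite[Chapter 5, Section 7]{taylor}:
\begin{enumerate}
\item[(N)] If $f\in C^\infty(\bar\Om)$ and $\int_\Om f\dif x=0$, there is
$u\in C^\infty(\bar\Om)$ with $-\Delta u=f$ in $\Om$,
$\partial u/\partial\boldsymbol n=0$ on $\partial\Om$ and
$\int_\Om u\dif x=0$.
\end{enumerate}
By Green's formula and the density of $C^\infty(\bar\Om)$ in $Y$, this
solution satisfies
\begin{equation}\label{green}
 \int_\Om\nabla u\cdot\nabla\psi\dif x=\int_\Om f\psi\dif x
 \qquad\text{for all }\psi\in Y.
\end{equation}

\subsection{Existence of minimizers and decompositions}

We first record that the objects named in the theorem exist.

\begin{proposition}
The minima in \eqref{uot} and \eqref{ot} are attained.
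\end{proposition}

\begin{proof}
Both problems are feasible by Lemma \ref{flux}. For $t$ above the infimum, the
feasible pairs of cost at most $t$ form a nonempty, bounded, weak* closed set.
These nested sets are compact by the Banach--Alaoglu theorem, so they have a
common point.
\end{proof}

\begin{lemma}\label{potential}
For every $\mu\in\M_0$ there is $\Phi_\mu\in Y$ with mean zero such that
$\dv(-\nabla\Phi_\mu)=\mu$ and $\|\nabla\Phi_\mu\|\le C\|\mu\|$, where $C$
depends only on $\Om$ and $p$.
\end{lemma}

The proof is in Appendix \ref{apdx}. Thus every feasible pair of \eqref{uot}
has a decomposition $\bm=\bh-\nabla\Phi$ with $(\xi,\bh,\Phi)\in E_\alpha$:
take $\Phi=\Phi_{\rho+\xi/\alpha}$ and $\bh=\bm+\nabla\Phi$.

\subsection{Convergence}

The next theorem contains \cite[Theorem 3.1]{xlzz}, whose constant $\alpha_0$
can be any number larger than $D/2$.

\begin{theorem}\label{main}
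For each $\alpha>0$ let $(\bm^\alpha,\xi^\alpha)$ minimize \eqref{uot}, and
let $\bm^\alpha=\bh^\alpha-\nabla\Phi^\alpha$ be any decomposition with
$(\xi^\alpha,\bh^\alpha,\Phi^\alpha)\in E_\alpha$.
\begin{enumerate}[(i)]
\item There is $\Phi^\infty\in Y$ such that, for all $\alpha>D/2$, we have
$\xi^\alpha=0$, $\Phi^\alpha=\Phi^\infty$ and
\[
 \|\bh^\alpha\|+\|\nabla\Phi^\alpha\|+\|\xi^\alpha\|
 \le M:=D+2\|\nabla\Phi^\infty\|.
\]
\item Every sequence $\alpha_n\to\infty$ has a subsequence along which
$(\xi^\alpha,\bh^\alpha,\Phi^\alpha)$ converges in $X\times Y$ to a point
$(0,\bh^\infty,\Phi^\infty)\in E_\infty$, and
$(\bh^\infty-\nabla\Phi^\infty,0)$ minimizes \eqref{ot}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\alpha>D/2$, Lemma \ref{exact} gives $\xi^\alpha=0$ and
$\bm^\alpha\in\mathcal O$. So if $\alpha,\beta>D/2$, the difference
$\psi=\Phi^\alpha-\Phi^\beta$ satisfies $\dv\nabla\psi=0$. Testing this
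equation with the function $u$ of (N) and using \eqref{green}, we get
$\int_\Om f\psi\dif x=0$ for every $f\in C^\infty(\bar\Om)$ with mean zero. As
$\psi$ has mean zero, $\psi=0$. Call the common potential $\Phi^\infty$. The
bound follows from $\bh^\alpha=\bm^\alpha+\nabla\Phi^\infty$ and
$\|\bm^\alpha\|=W\le D$.

(ii) The set $\mathcal O$ is bounded and weak* closed in the dual of a
separable space, so it is weak* sequentially compact. Along a subsequence,
$\bm^{\alpha_n}$ therefore converges weak* to some $\bm^\infty\in\mathcal O$.
Then $\bh^{\alpha_n}$ converges weak* to
$\bh^\infty=\bm^\infty+\nabla\Phi^\infty$, which has divergence $\rho-\rho=0$.
The other two components are eventually constant by (i).
\end{proof}

\begin{remark}
The proof does not use the estimate in Lemma \ref{potential}. With that
estimate, boundedness extends to all $\alpha>0$. Indeed,
$\|\bm^\alpha\|+\|\xi^\alpha\|\le W\le D$, and comparison with
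$(0,-\alpha\rho)$ gives $\|\xi^\alpha\|\le2\alpha$. The uniqueness argument in
(i) gives $\Phi^\alpha=\Phi_{\rho+\xi^\alpha/\alpha}$, so the sum in (i) is
always at most $D+8C$.
\end{remark}

Although Theorem \ref{main} no longer depends on it, the $\Gamma$-limit can
also be found directly. Let $J(\xi,\bh,\Phi)=\|\bh-\nabla\Phi\|+\|\xi\|$, let
$\one_E$ be $0$ on $E$ and $+\infty$ elsewhere, and put
$E_\infty^0=\{(\xi,\bh,\Phi)\in E_\infty:\xi\in\M_0\}$.

\begin{proposition}\label{gamma}
As $\alpha\to\infty$, $F_\alpha=J+\one_{E_\alpha}$ $\Gamma$-converges on
$X\times Y$ to $F=J+\one_{E^0_\infty}$, both in the topological and in the
sequential sense.
\end{proposition}

\begin{proof}
Fix $z=(\xi,\bh,\Phi)$. For the upper bound we may assume $z\in E_\infty^0$.
Then $z^\alpha=(\xi,\bh,\Phi+\Phi_\xi/\alpha)$ lies in $E_\alpha$, converges
to $z$, and satisfies $J(z^\alpha)\to J(z)$.

For the lower bound, given $t<F(z)$, we need a neighborhood of $z$ on which
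$F_\alpha>t$ for all large $\alpha$. The functional $J$ is lower
semicontinuous, being the supremum of the continuous functionals
$\pair{\bh-\nabla\Phi}{\bg}+\pair{\xi}{f}$ over $C^1$ functions with
$|\bg|_q\le1$ and $|f|\le1$. This settles the case $z\in E_\infty^0$.
Otherwise one of the quantities
\[
 \int_\Om\Phi\dif x,\qquad \pair{\xi}{1},\qquad
 \int_\Om\nabla\Phi\cdot\nabla\varphi\dif x-\pair{\rho}{\varphi}
\]
is nonzero at $z$, for some $\varphi\in V$. Choose a neighborhood on which it
stays away from zero and $\pair{\xi}{\varphi}$ stays bounded. On $E_\alpha$
the three quantities equal $0$, $0$ and $\pair{\xi}{\varphi}/\alpha$, so this
neighborhood misses $E_\alpha$ for large $\alpha$.
\end{proof}

\begin{remark}
In \cite[Lemma 3.3]{xlzz} the limit is written with $E_\infty$. That statement
must be read with sources in $\M_0$, and it then agrees with Proposition
\ref{gamma}. Without this restriction it fails at
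$(\delta_x,0,\Phi_\rho)\in E_\infty$, whose neighborhood
$\{\pair{\xi}{1}\neq0\}$ meets no $E_\alpha$ with $\alpha<\infty$. The
minimizers are not affected.
\end{remark}

\section{Convergence in the discrete setting}\label{sc:discrete}

\subsection{Discretized problems}

Let $K=\Om_h=\{0,h,\dots,L\}^d$ with $L=Nh$, and let $V$ consist of all
functions on $\Om_h$. A grid density $\mu$ is identified with the measure
$h^d\sum_x\mu(x)\delta_x$. The gradient is the forward difference
\[
 (\nabla_h\varphi)_i(x)=
 \begin{cases}
  (\varphi(x+he_i)-\varphi(x))/h,& x_i<L,\\
  0,& x_i=L.
 \end{cases}
\]
Fluxes are required to satisfy $m_i(x)=0$ when $x_i=L$, and we set $m_i=0$
outside the grid. Summation by parts turns \eqref{div} into
\[
 \frac1h\sum_{i=1}^d\bigl(m_i(x)-m_i(x-he_i)\bigr)=\mu(x),\qquad x\in\Om_h.
\]
With $\eta=\xi/\alpha$, problems \eqref{uot} and \eqref{ot} are now the
discrete problems of \cite[Section 4.1]{xlzz}.

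The components $m_i(x)$ with $x_i=L$ do not enter \eqref{div}, and setting
them to zero does not increase the norm. So the flux in Lemma \ref{flux} can
be chosen to satisfy the boundary condition, and the proof of Lemma
\ref{exact} applies unchanged.

\subsection{Convergence of the discrete UOT problem}

The following statement recovers Theorem 4.1 and Proposition 4.1 of
\cite{xlzz}.

\begin{theorem}
For every mesh size and every $\alpha>dL/2$, the discrete UOT and OT problems
have the same minimizers; in particular the optimal source is zero. Moreover,
on pairs $(\bm,\xi)$ with $\xi\in\M_0$, the discrete UOT functional
$\Gamma$-converges to the discrete OT functional as $\alpha\to\infty$, each
being $+\infty$ off its feasible set.
\end{theorem}

\begin{proof}
Two grid points are joined by at most $dN$ edges, and $\varphi$ changes by at
most $h\|\nabla_h\varphi\|_\infty$ along each edge. Hence $D\le dL$, and Lemma
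\ref{exact} gives the first claim.

For the second, the cost is continuous and the constraint
$\dv\bm=\rho+\xi/\alpha$ passes to the limit along convergent sequences, which
gives the lower bound. If $\dv\bm=\rho$ and $\xi\in\M_0$, take $\bw$ with
$\dv\bw=\xi$ from Lemma \ref{flux}. Then $(\bm+\bw/\alpha,\xi)$ is a recovery
sequence.
\end{proof}

\begin{remark}
On a box with sides $L_1,\dots,L_d$, the same count gives the threshold
$\frac12\sum_iL_i$. For $p=1$ it is optimal, by Remark \ref{sharp} with
$\varphi(x)=\sum_ix_i$.
\end{remark}

\section{Conclusions}

Once $\alpha>D/2$, transporting mass is always cheaper than destroying it and
creating it elsewhere. Inequality \eqref{key} expresses this, and it yields
both the convergence theorem and the discrete critical value of \cite{xlzz}.
In particular, the reduction of UOT to OT at a finite value of $\alpha$
already holds in the continuous model, on convex and nonconvex domains.

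\begin{thebibliography}{99}

\bibitem{beckmann}
M. Beckmann. A continuous model of transportation.
{\em Econometrica}, 20:643--660, 1952.

\bibitem{santambrogio}
F. Santambrogio. {\em Optimal Transport for Applied Mathematicians}.
Birkh\"auser, 2015.

\bibitem{chizat}
L. Chizat, G. Peyr\'e, B. Schmitzer, and F.-X. Vialard. Unbalanced optimal
transport: Dynamic and Kantorovich formulations.
{\em J. Funct. Anal.}, 274(11):3090--3123, 2018.

\bibitem{piccoli}
B. Piccoli and F. Rossi. On properties of the generalized Wasserstein
distance. arXiv:1304.7014.

\bibitem{schmitzer}
B. Schmitzer and B. Wirth. A framework for Wasserstein-1-type metrics.
arXiv:1701.01945.

\bibitem{xlzz}
Z. Xiong, L. Li, Y.-N. Zhu, and X. Zhang. On the convergence of continuous and
discrete unbalanced optimal transport models. arXiv:2303.17267, March 2023.
Journal version: {\em SIAM J. Numer. Anal.}, 62(2):749--774, 2024.

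\bibitem{buttazzo}
G. Buttazzo and G. Dal Maso. $\Gamma$-convergence and optimal control
problems. {\em J. Optim. Theory Appl.}, 38(3):385--407, 1982.

\bibitem{brezis}
H. Br\'ezis and W. A. Strauss. Semi-linear second-order elliptic equations in
$L^1$. {\em J. Math. Soc. Japan}, 25(4):565--590, 1973.

\bibitem{burke}
J. V. Burke. An exact penalization viewpoint of constrained optimization.
{\em SIAM J. Control Optim.}, 29(4):968--998, 1991.

\bibitem{ye}
J. J. Ye. The exact penalty principle.
{\em Nonlinear Anal.}, 75:1642--1654, 2012.

\bibitem{lellmann}
J. Lellmann, D. A. Lorenz, C. Sch\"onlieb, and T. Valkonen. Imaging with
Kantorovich--Rubinstein discrepancy. {\em SIAM J. Imaging Sci.},
7(4):2833--2859, 2014. Numbering as in arXiv:1407.0221.

\bibitem{heinemann}
F. Heinemann, M. Klatt, and A. Munk. Kantorovich--Rubinstein distance and
barycenter for finitely supported measures: Foundations and algorithms.
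arXiv:2112.03581.

\bibitem{taylor}
M. E. Taylor. {\em Partial Differential Equations I: Basic Theory}.
Springer, second edition, 2011.

\bibitem{boccardo}
L. Boccardo and T. Gallou\"et. Non-linear elliptic and parabolic equations
involving measure data. {\em J. Funct. Anal.}, 87(1):149--169, 1989.

\bibitem{prignet}
A. Prignet. Conditions aux limites non homog\`enes pour des probl\`emes
elliptiques avec second membre mesure.
{\em Ann. Fac. Sci. Toulouse Math. (6)}, 6(2):297--318, 1997.

\end{thebibliography}

\appendix
\section{Proof of the existence of potentials}\label{apdx}

Lemma \ref{potential} is known \cite{brezis,prignet}. The proof below follows
the method of Boccardo and Gallou\"et \cite{boccardo}, which tests the
equation with a bounded function of the solution. Besides (N), it uses the
Poincar\'e inequality and the Sobolev--Poincar\'e inequality
$\|v\|_{L^s}\le C\|\nabla v\|_{L^2}$ for functions of mean zero, with
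$s=2+2/d$.

\begin{proof}[Proof of Lemma \ref{potential}]
First let $f$ and $u$ be as in (N), with $\|f\|_{L^1}\le1$. Fix
$\gamma\in(1,s/2)$ and put
\[
 G(t)=\int_0^t(1+|\tau|)^{\gamma}\dif\tau,\qquad
 \theta(t)=\int_0^t(1+|\tau|)^{-\gamma}\dif\tau .
\]
Then $G$ is an increasing $C^1$ diffeomorphism of $\R$, and
$|\theta|\le1/(\gamma-1)$. By the intermediate value theorem, there is
$c\in\R$ for which $v=G^{-1}(u+c)$ has mean zero. Since
$\nabla u=(1+|v|)^\gamma\nabla v$, \eqref{green} gives
\[
 \int_\Om|\nabla v|^2\dif x=\int_\Om\nabla u\cdot\nabla\theta(v)\dif x
 =\int_\Om f\,\theta(v)\dif x\le\frac1{\gamma-1}.
\]
Define $r>1$ by $1/r=\gamma/s+1/2$. The H\"older and Sobolev--Poincar\'e
inequalities yield
\begin{equation}\label{Lr}
 \|\nabla u\|_{L^r}\le\bigl\|1+|v|\bigr\|_{L^s}^{\gamma}\,
 \|\nabla v\|_{L^2}\le C(\Om).
\end{equation}

Now let $\mu\in\M_0$. By scaling we may assume $\|\mu\|\le1$. Put
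\[
 f_n(x)=\int_{\bar\Om}k_n(x,y)\dif\mu(y),\qquad
 k_n(x,y)=\frac{e^{-n|x-y|^2}}{\int_\Om e^{-n|z-y|^2}\dif z}.
\]
For each $y\in\bar\Om$, $k_n(\cdot,y)$ is a probability density on $\Om$. It
concentrates at $y$ as $n\to\infty$, because every ball around $y$ meets $\Om$
in a set of positive measure. So $f_n\in C^\infty(\bar\Om)$ has mean zero,
$\|f_n\|_{L^1}\le1$, and $f_n\to\mu$ weak* by dominated convergence.

By \eqref{Lr} and the Poincar\'e inequality, the solutions $u_n$ given by (N)
are bounded by a constant depending only on $\Om$ in the reflexive space
$W^{1,r}(\Om)\subset Y$. Let $\Phi_\mu$ be the weak limit of a subsequence. It
has mean zero and satisfies $\|\nabla\Phi_\mu\|\le C$. Passing to the limit in
\eqref{green} for $\psi\in C^1(\bar\Om)$ gives $\dv(-\nabla\Phi_\mu)=\mu$.
\end{proof}

\end{document}
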